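# The Structure of Automatic Groups and the Learnability of Their Pattern Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a structure theorem for all automatic groups, with no assumption on generators, torsion or commutativity. Every such group embeds, modulo a finite normal subgroup, into one of the automatic groups
$$\big(\mathbb Z[1/m]\times \mathbb Z[1/m]/\mathbb Z\times \mathrm{Sym}(m)^{(\omega)}\big)\wr \mathrm{Sym}(m).$$
In particular, every torsion-free automatic group has an Abelian subgroup of finite index, which answers a question of Nies. As an application, it is determined when the pattern languages over an Abelian, torsion-free or finitely generated automatic group are explanatorily learnable. Finally, an automatic group is constructed whose pattern languages are learnable explanatorily but not iteratively. This answers a question of Hölzl, Jain and Stephan.

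## 1 Introduction

In Gold's model of explanatory learning [7], a learner sees the members of an unknown language one after another and has to settle on a correct description of it. Angluin's pattern languages [2] are a standard test case for this model. Hölzl, Jain and Stephan [10] studied them over groups, where a pattern is a product of constants, variables and inverses of variables, and its language is the set of its values. They concentrated on automatic groups in the sense of Hodgson [9] and Khoussainov and Nerode [11]. These are also called word automatic or FA-presentable groups, and they are different from Thurston's automatic groups.

Their positive results depend largely on knowing what the group looks like. For finitely generated groups this knowledge comes from Oliver and Thomas [18], who used Gromov's theorem to show that such a group is automatic iff it is virtually Abelian, that is, has an Abelian subgroup of finite index. Nies and Thomas [17] showed that all finitely generated subgroups of automatic groups are virtually Abelian. Khoussainov, Nies, Rubin and Stephan [12] excluded free Abelian subgroups of infinite rank. Tsankov [21] used Freiman's theorem to show that $\mathbb Q$ is not automatic, and Braun and Strüngmann [5] extended his method to restrict all torsion-free Abelian automatic groups. These results leave the global structure of an automatic group undetermined. Nies [15, Question 4.5] asked whether every torsion-free automatic group is virtually Abelian, and Nies and Stephan [16] recorded this as still open.

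Theorem 12 below gives the global structure. Up to a finite normal subgroup, every automatic group is a subgroup of a group assembled from three familiar examples: the numbers with a finite expansion in base $m$, the same numbers modulo $1$, and the finitely supported sequences over a finite group. The finite normal subgroup cannot be omitted. The proof uses neither Gromov's nor Freiman's theorem.

Section 3 shows that the elements with finitely many conjugates form a subgroup of finite index. Section 4 treats Abelian groups. Section 5 cuts a group with finite conjugacy classes into a sequence of small pieces in which only neighbours fail to commute, and derives the embedding.

Sections 6 and 7 return to learning. Theorem 15 shows that the pattern languages over every Abelian automatic group are learnable. It also shows that over a finitely generated or torsion-free automatic group they are learnable iff the centre has finite index. Hölzl, Jain and Stephan [10, Section 7] asked whether explanatory learnability of the pattern languages over an automatic group implies iterative learnability. Theorem 19 shows that it does not.

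## 2 Preliminaries

A relation on strings is *automatic* if the convolutions of its tuples form a regular set, and a function is automatic if its graph is. An *automatic group* has a regular domain and an automatic multiplication. Its identity is taken to be the empty string $\varepsilon$.

A number $n$ is coded as $0^n$. Thus $(X_n)_{n\in\mathbb N}$ is an *automatic family* if the relation $x\in X_n$ is automatic. For strings, "least" refers to the length-lexicographical order. A quantity depending on $n$ is *bounded* if it has an upper bound independent of $n$.

**Fact 1 ([4, 9, 11]).** *Relations defined from automatic ones by first-order formulas, possibly with the quantifier "there are infinitely many", are automatic.*

Hence regular subgroups of automatic groups are automatic. So are quotients by regular normal subgroups, with each coset represented by its least element.

Think of every string as padded with infinitely many symbols $\Diamond$. Its *$n$-head* consists of the first $n$ symbols and its *$n$-tail* of the remaining ones. For a set $D$ of strings, let $D^{\le n}=\{x\in D: |x|\le n\}$.

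**Lemma 2.**

*(a) If $(X_n)$ is an automatic family of finite sets, then there is a $c$ such that all members of $X_n$ have length at most $n+c$.*

*(b) If $D$ is regular and contains $\varepsilon$, then its members have $O(|D^{\le n}|)$ different $n$-heads, and $|D^{\le n+c}|=O(|D^{\le n}|)$ for each constant $c$.*

*(c) For every automatic function there is a $K$ such that, for all $n$, fixing the $n$-heads of the arguments leaves at most $K$ possibilities for the $n$-head of the value. The same holds for $n$-tails.*

*(d) Let $(H_n)$ be an ascending or descending automatic family of subgroups of an automatic group. If the indices between consecutive members are finite, then they are bounded.*

**Proof.** Parts (a) and (b) follow from [12, Proposition 3.1 and Lemma 3.9].

For (c), take a deterministic automaton for the graph of the function which permits extra padding, and let $K$ be its number of states. Suppose that two tuples of the graph reach the same state after $n$ steps. Then the heads of the first followed by the tails of the second form a tuple of the graph. If the arguments have the same heads, this tuple has the arguments of the second, so the two values have the same head. If the arguments have the same tails, it has the arguments of the first, so the two values have the same tail.

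For (d), let $X_n$ consist of the least representatives of the cosets of the smaller of $H_0,H_n$ in the larger. This is an automatic family of finite sets. Counting paths in a deterministic automaton gives $|X_n|=uM^nv$ for a fixed matrix $M$ and fixed vectors $u,v$. By the Cayley–Hamilton theorem, $|X_n|$ satisfies a linear recurrence. As it is nondecreasing, $|X_{n+1}|=O(|X_n|)$. □

Write $[x,y]=x^{-1}y^{-1}xy$, and let $G'$ be the commutator subgroup of $G$. The elements with finitely many conjugates form a normal subgroup $\Delta(G)$, and $G$ is an *FC-group* if $\Delta(G)=G$. The group $G^{(\omega)}$ consists of the sequences over $G$ with almost all entries trivial. The wreath product $G\wr\mathrm{Sym}(k)$ is $G^k\rtimes\mathrm{Sym}(k)$.

**Fact 3.**

*(a) (Neumann [14]) If a group is covered by finitely many cosets of subgroups, then one of these subgroups has finite index.*

*(b) (Schur, see [19]) If the centre of $G$ has finite index $k$, then $G'$ is finite, of order bounded in terms of $k$.*

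*(c) (Kaloujnine and Krasner, see [19]) If $H$ is a normal subgroup of finite index $k$ in $G$, then $G$ embeds into $H\wr\mathrm{Sym}(k)$.*

The language $L(\pi)$ of a pattern $\pi$ over $G$ is the set of values obtained by substituting elements of $G$ for its variables. The class of these languages is $\mathbf{Pat}(G)$.

A *text* for $L$ is an infinite listing of exactly the members of $L$, with repetitions and pauses allowed. A class is **Ex**-*learnable* if some recursive learner converges, on every text for a member $L$, to an index for $L$. A learner is *iterative* [22] if each hypothesis depends only on the preceding hypothesis and the current datum. A *tell-tale* [1] for $L\in\mathbf{Pat}(G)$ is a finite $D\subseteq L$ such that no $L'\in\mathbf{Pat}(G)$ satisfies $D\subseteq L'\subsetneq L$.

**Fact 4 (Angluin [1]; Hölzl, Jain and Stephan [10, Theorem 8]).** *For an automatic group $G$, the class $\mathbf{Pat}(G)$ is **Ex**-learnable iff each of its members has a tell-tale.*

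**Definition 5.** For $m\ge2$ let
$$U_m=\mathbb Z[1/m]\times\mathbb Z[1/m]/\mathbb Z\times\mathrm{Sym}(m)^{(\omega)},\qquad W_m=U_m\wr\mathrm{Sym}(m).$$
A group is *tame* if it embeds into $U_m^k$ for some $m,k$.

The three factors of $U_m$ are automatic [16, 21], so $W_m$ is automatic by Fact 1. If $m$ divides $m'$, then $U_m$ embeds into $U_{m'}$. Hence subgroups and finite products of tame groups are tame.

## 3 Finite conjugacy classes

The next proof combines Neumann's lemma with a count similar to the one used for integral domains in [12, Theorem 3.10].

**Theorem 6.** *If $G$ is automatic, then $\Delta(G)$ is regular and has finite index in $G$.*

**Proof.** Regularity follows from Fact 1. All members of $G^{\le n}$ have the same $n$-tail. So by Lemma 2(c), the members of $G^{\le n}xG^{\le n}$ have a number of $n$-tails which is bounded independently of $n$ and $x$. By Lemma 2(b), there is therefore an integer $K$ with
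$$|G^{\le n}xG^{\le n}|\le K\,|G^{\le n}|\quad\text{for all $n$ and all $x\in G$.}$$

Let $a_0,\dots,a_K\in G$, and choose $n$ such that they all lie in $G^{\le n}$. For each $x$, the $K+1$ sets $a_ixG^{\le n}$ cannot be pairwise disjoint. Hence there are $i\ne j$ and $u,v\in G^{\le n}$ with
$$x^{-1}(a_j^{-1}a_i)x=vu^{-1}.$$
For fixed $i,j,u,v$, the set of solutions $x$ is empty or a coset of the centraliser of $a_j^{-1}a_i$. Finitely many such sets cover $G$. By Fact 3(a), $a_j^{-1}a_i\in\Delta(G)$ for some $i\neq j$. Thus $\Delta(G)$ has at most $K$ cosets. □

## 4 Abelian groups

Let $(A,+)$ be an Abelian automatic group. The idea is to show that addition in $A$ always works with boundedly many digits and carries at each position.

Let $u\equiv_n v$ iff, for all $a,b\in A^{\le n}$, the elements $u+a-b$ and $v+a-b$ have the same $n$-head. This equivalence relation has finitely many classes. Let $t_n(u)$ be the least member of the class of $u$. Then $t_0(u)=0$, and $t_n(u)=u$ for $n>|u|$. Define the *digits* and *carries*
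$$d_n(u)=t_{n+1}(u)-t_n(u),\qquad r_n(u,v)=t_n(u)+t_n(v)-t_n(u+v).$$
Let $E_n$ be the set of all $d_n(u)$ and $r_n(u,v)$. Then $(E_n)$ is an automatic family of finite sets containing $0$.

**Lemma 7.** *The sizes $|E_n|$ are bounded.*

**Proof.** It is first shown that the members of $S_n=\{u-t_n(u):u\in A\}$ have boundedly many $n$-heads. By Lemma 2(a), all $t_n(u)$ lie in $A^{\le n+c}$ for a constant $c$. Following Ruzsa's covering argument [20], choose a maximal set $J\subseteq A^{\le n+c}$ such that the sets $w+A^{\le n}$ with $w\in J$ are pairwise disjoint. These sets lie in $A^{\le n+c'}$ for a constant $c'$, so $|J|$ is bounded by Lemma 2(b).

Given $u$, maximality yields $w\in J$ and $a,b\in A^{\le n}$ with $w=t_n(u)+a-b$. Then
$$u-t_n(u)=(u+a-b)-w,$$
and $u+a-b$ has the same $n$-head as $w$. Lemma 2(c), applied to subtraction, gives the claim about $S_n$.

Each member of $E_n$ is a signed sum of at most three members of $S_n\cup S_{n+1}$. So the members of $E_n$ have boundedly many $n$-heads by Lemma 2(c). They have length $n+O(1)$ by Lemma 2(a), and the lemma follows. □

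**Proposition 8.** *Every Abelian automatic group $A$ is tame. Furthermore, there is an $e\ge1$ such that $eA$ has no infinite subgroup of finite exponent.*

**Proof.** Let $s$ bound $|E_n|$. List $E_n$ in increasing order as $g_{n,1},\dots,g_{n,s}$, repeating the last member if necessary. Let $F$ be the free $\mathbb Z[\tau]$-module with basis $f_1,\dots,f_s$, and define a group homomorphism $\varphi\colon F\to A$ by $\varphi(\tau^nf_i)=g_{n,i}$.

Let $P$ be the finite set of signed sums of at most five terms of the form $f_i$ or $\tau f_i$. Let $R$ be the subgroup generated by those $\tau^n\rho$, with $\rho\in P$, which lie in the kernel of $\varphi$.

For $g=g_{n,i}$, the class of $\tau^nf_i$ in $F/R$ depends only on $g$ and $n$. Denote it by $\langle g\rangle_n$, and note that $\langle0\rangle_n=0$. Put
$$\psi(u)=\sum_n\langle d_n(u)\rangle_n.$$
This sum is finite, and the map induced by $\varphi$ sends it to $u$. The identity
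$$d_n(u)+d_n(v)-d_n(u+v)=r_{n+1}(u,v)-r_n(u,v)$$
has five terms, so it also holds between the corresponding classes in $F/R$. Summing over $n$ gives $\psi(u)+\psi(v)=\psi(u+v)$. Thus $A$ embeds into $F/R$.

For each $\rho\in P$, the set $\{n:\varphi(\tau^n\rho)=0\}$ is regular and hence eventually periodic. Let $q$ be a common period and $\Lambda=\mathbb Z[\tau^q]$. Then $R=R_0+R_1$, where $R_0$ is a finitely generated group and $R_1$ is a $\Lambda$-submodule.

Let $T$ be the $\Lambda$-torsion submodule of the finitely generated $\Lambda$-module $M=F/R_1$. The module $M/T$ embeds into a free $\Lambda$-module, so it is a free Abelian group. As a group, $M$ is therefore the direct sum of $T$ and a free Abelian group. It follows that $F/R$ is the direct sum of a quotient of some $T\oplus\mathbb Z^k$ and a free Abelian group. By [12, Theorem 3.6], $A$ has no free Abelian subgroup of infinite rank, so its projection to the last summand is finitely generated. After increasing $k$, the group $A$ thus embeds into a quotient of $T\oplus\mathbb Z^k$.

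As $\Lambda$ is Noetherian, $T$ is finitely generated. So it is annihilated by a product $eh$, where $e\ge1$ is an integer and $h\in\Lambda$ is a primitive polynomial. Then $eT$ is a quotient of a finite power of $\Lambda/(h)$. By Gauss's lemma, the group $\Lambda/(h)$ embeds into $\mathbb Z[1/\ell]^{\deg h}$, where $\pm\ell$ is the leading coefficient of $h$.

Consequently $eA$ is a quotient of a subgroup of some $\mathbb Z[1/\ell]^r$. Each of its finitely generated subgroups is then generated by $r$ elements, which gives the second assertion.

It also follows that $A$ has a subgroup $B\cong\mathbb Z^j$ such that, for a suitable multiple $m\ge2$ of $e\ell$, every element of $A/B$ is annihilated by a power of $m$. Consider three homomorphisms:

- The map $A\to A\otimes\mathbb Z[1/m]\cong\mathbb Z[1/m]^j$. Every element of its kernel is annihilated by a power of $m$.
- A map from $A$ to a finite power of $\mathbb Z[1/m]/\mathbb Z$ which is injective on the finite group $\{a\in eA:ma=0\}$. It exists because $\mathbb Z[1/m]/\mathbb Z$ is divisible.
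- The map $A\to A/eA$. Its image is a countable direct sum of cyclic groups of orders dividing $e$, so it embeds into $\mathrm{Sym}(m)^{(\omega)}$.

The three kernels intersect trivially, so $A$ is tame. □

## 5 The embedding theorem

Hall [8] embedded countable periodic residually finite FC-groups into direct sums of finite groups. Here the finite groups must have bounded order, and residual finiteness may fail. The decomposition used instead resembles the splitting of a group code into past and future by Forney and Trott [6].

Up to and including Proposition 11, let $G$ be an automatic FC-group with centre $Z$. Let $C_n$ be the centraliser of the set of all conjugates of members of $G^{\le n}$, and let $H_n$ be the centraliser of $C_n$. These are automatic families of normal subgroups containing $Z$.

The $C_n$ have finite index, descend from $C_0=G$ and have intersection $Z$. The $H_n$ ascend from $H_0=Z$, and $G^{\le n}\subseteq H_n$. Each $H_n/Z$ is finite, because $Z$ is the intersection of $H_n$ with the centraliser of a transversal of $C_n$, and this centraliser has finite index.

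So for each $n$ there is a least $k$ with $H_n\cap C_k=Z$ and $H_kC_n=G$. By Lemma 2(a), $k\le n+\ell$ for a constant $\ell\ge1$. Reading blocks of $\ell$ symbols as single symbols gives another automatic presentation, in which $C_n,H_n$ are replaced by $C_{\ell n},H_{\ell n}$. Hence it may be assumed that
$$[H_n,C_n]=1,\qquad H_n\cap C_{n+1}=Z,\qquad H_{n+1}C_n=G.\tag{1}$$
These equations remain true for $n<0$ if one puts $H_n=Z$ and $C_n=G$ there. By Lemma 2(d), the indices $|C_n:C_{n+1}|$ are bounded.

**Lemma 9.** *The groups $G/Z$ and $G'$ have finite exponent. There is a $w$ such that, whenever $P$ is one of the groups $C_r$ or $H_r$, every element of $P'$ is a product of $w$ commutators of elements of $P$.*

**Proof.** For $n\ge1$ let $M_n=H_n\cap C_{n-2}$. By (1), $|M_n/Z|\le|C_{n-2}:C_{n+1}|$ is bounded, and $M_i$ commutes with $M_j$ whenever $|i-j|\ge2$.

Since $H_{n-1}C_{n-2}=G$, the modular law gives $H_n=H_{n-1}M_n$. Thus $H_r=ZM_1\cdots M_r$ and $G=H_{r+1}M_{r+2}M_{r+3}\cdots$. A second use of the modular law gives
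$$C_r=(H_{r+1}\cap C_r)M_{r+2}M_{r+3}\cdots,$$
where the first factor lies in $M_{r+1}$. In every case, $P$ is therefore the product of the normal subgroups $B_n=P\cap M_n$.

Put $J_n=B_nB_{n+1}$. Then $P'$ is the product of the normal subgroups $J_n'$. By Fact 3(b), their orders are at most some $b$ independent of $n$ and $P$. So each element of $J_n'$ is a product of $b$ commutators from $J_n$.

The groups $J_n$ with $n$ in one residue class modulo $3$ commute with one another. For $x_n,y_n\in J_n$, with $n$ ranging over finitely many members of such a class,
$$\prod_n[x_n,y_n]=\Big[\prod_nx_n,\prod_ny_n\Big].$$
Hence $w=3b$ suffices.

Taking $P=G$ shows that $G'$ is a product of three normal subgroups, each generated by mutually commuting groups of bounded order. So $G'$ has finite exponent. The same argument with the groups $M_n/Z$ applies to $G/Z$. □

By Lemma 9 and Fact 1, $G'$ is regular and $(C_n')$ and $(H_n')$ are automatic families. Each $H_n'$ is finite by Fact 3(b).

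**Lemma 10.** *The group $N=\bigcap_nC_n'$ is finite.*

**Proof.** Let $D$ be the regular set of least representatives of the cosets of $Z$. Call a string $h$ and a coset $X$ of $C_n$ *incident* if some member of $X\cap D$ has $n$-head $h$. By (1),
$$|D^{\le n}|\le|H_n/Z|\le|G:C_{n+1}|=O(|G:C_n|).$$
So by Lemma 2(b), the members of $D$ have $O(|G:C_n|)$ different $n$-heads.

The function sending $(n,x)$ to the least member of $xC_n$ is automatic, and its values have length $n+O(1)$. By Lemma 2(c), each head is therefore incident with boundedly many cosets. Thus there are $O(|G:C_n|)$ incident pairs. By averaging, there is for each $n$ a coset $X_n$ of $C_n$ such that the members of $X_n\cap D$ have boundedly many $n$-heads.

Fix $g\in X_n\cap D$. Modulo $Z$, each element of $C_n$ has the form $g^{-1}y$ with $y\in X_n\cap D$. Central factors do not affect commutators. So by Lemma 9, each element of $C_n'$ equals
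$$\prod_{i=1}^w[g^{-1}y_i,g^{-1}z_i]$$
for some $y_i,z_i\in X_n\cap D$. This expression is one fixed automatic function of $g$, the $y_i$ and the $z_i$. By Lemma 2(c), the members of $C_n'$ have at most $K$ different $n$-heads, for a constant $K$. Finitely many distinct members of $N$ have distinct $n$-heads for large $n$, so $|N|\le K$. □

**Proposition 11.** *If the automatic FC-group $G$ has finite exponent, then $G/N$ is tame.*

**Proof.** Since $H_{n+1}'$ is finite, there is a least $k$ with $H_{n+1}'\cap C_k'\subseteq N$. By Lemma 2(a), there is a constant $c\geq 0$ such that $H_{n+1}'\cap C_{n+c}'\subseteq N$ for all $n$. Put $L_n=H_n'C_{n+c}'$. Then
$$\bigcap_{n\ge0}L_n=N.\tag{2}$$
To see this, note that $N\subseteq L_n\subseteq G'$, and let $g\in G'\setminus N$. There is an $n$ with $g\in H_{n+1}'N\setminus H_n'N$. If $g=hv$ with $h\in H_n'$ and $v\in C_{n+c}'$, then
$$v\in C_{n+c}'\cap H_{n+1}'N=(C_{n+c}'\cap H_{n+1}')N=N,$$
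contrary to the choice of $n$. So $g\notin L_n$.

Let $Y_n/L_n$ be the centre of $G/L_n$. The equations $G=H_nC_{n-1}$ and $G=H_{n+c+1}C_{n+c}$, together with (1), give
$$[H_{n-1},G]\subseteq H_n',\qquad[C_{n+c+1},G]\subseteq C_{n+c}'.$$
Hence $Y_n$ contains $H_{n-1}C_{n+c+1}$, whose index is at most $|C_{n-2}:C_{n+c+1}|$. So $|G:Y_n|$ is bounded, and by Fact 3(b) so is $|G'/L_n|$.

Let $F_j$ be the subgroup generated by $G^{\le j}$. It is finite, since it is finitely generated, has finite exponent and has a centre of finite index. For $n\ge1$ let $j(n)$ be the largest $j<n$ with $F_j\cap G'\subseteq H_n'$, and let $j(0)=0$. Then $j(n)\to\infty$. Moreover $F_{j(n)}L_n\subseteq Y_n$ and $F_{j(n)}L_n\cap G'=L_n$. Choose a subgroup $K_n$ which is maximal subject to
$$F_{j(n)}L_n\subseteq K_n\subseteq Y_n,\qquad K_n\cap G'=L_n.$$
It is normal in $G$ because $Y_n/L_n$ is central.

By maximality, every element of prime order in the Abelian group $Y_n/K_n$ lies in the image of $G'\cap Y_n$. This image has at most $|G'/L_n|$ elements. As the exponent is bounded too, $Y_n/K_n$ has bounded order. Thus all the groups $G/K_n$ embed into one group $\mathrm{Sym}(m)$.

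Each element of $G$ lies in almost all $K_n$, so there is a homomorphism
$$G\to G/G'\times\bigoplus_nG/K_n.$$
By (2), its kernel is $N$. The first factor is automatic and therefore tame by Proposition 8. The second embeds into $\mathrm{Sym}(m)^{(\omega)}$. □

The preceding results combine to give the main theorem.

**Theorem 12.** *Every automatic group $G$ has a finite normal subgroup $N$ such that $G/N$ embeds into the automatic group $W_m$ for some $m$.*

**Proof.** By Theorem 6, $\Delta=\Delta(G)$ is an automatic FC-group of finite index. By Proposition 8 applied to its centre $Z$, there is an $e$ such that $Z^e=\{z^e:z\in Z\}$ has no infinite subgroup of finite exponent.

By Lemma 9, $Z^e\cap\Delta'$ is finite and the automatic FC-group $\Delta/Z^e$ has finite exponent. By Lemma 10 and Proposition 11, $\Delta$ has a normal subgroup $N_1\supseteq Z^e$ such that $N_1/Z^e$ is finite and $\Delta/N_1$ is tame. Then $N_0=N_1\cap\Delta'$ is finite. The group $\Delta/N_0$ embeds into $\Delta/\Delta'\times\Delta/N_1$, so it is tame by Proposition 8.

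Let $N$ be the intersection of the finitely many conjugates of $N_0$ in $G$. Then $\Delta/N$ embeds into a finite power of $\Delta/N_0$ and hence into some $U_l^k$. By Fact 3(c), $G/N$ embeds into $U_l\wr\mathrm{Sym}(k\,|G:\Delta|)$. This group embeds into $W_m$ for every sufficiently large multiple $m$ of $l$. □

In the next corollary, the torsion-free case answers the question of Nies, and the finitely generated case is the theorem of Nies and Thomas [17].

**Corollary 13.** *Let $H$ be a subgroup of an automatic group $G$. If $H$ is torsion-free or finitely generated, then it is virtually Abelian. If $H$ is simple, then it is finite.*

**Proof.** The FC-group $H_0=H\cap\Delta(G)$ has finite index in $H$, and $H_0'$ has finite exponent by Lemma 9. If $H$ is torsion-free, then $H_0$ is therefore Abelian. If $H$ is finitely generated, then so is $H_0$, and its centre has finite index. An infinite simple group has no proper subgroup of finite index. It would thus be an FC-group equal to its own centre, which is impossible. □

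**Remark 14.** The subgroup $N$ is needed in Theorem 12. The infinite extraspecial group $E$ of odd prime exponent $p$ is automatic, satisfies $|E'|=p$ and is not virtually Abelian [16]. Suppose that $E\subseteq W_m$. Then $H=E\cap U_m^m$ is non-Abelian, so it has a non-Abelian image in one of the factors $\mathrm{Sym}(m)$. The kernel of this projection has finite index in $E$, so it is non-Abelian and contains $E'$. The image is then Abelian, a contradiction.

## 6 Explanatory learning of all patterns

It was shown in [10] that $\mathbf{Pat}(G)$ is learnable for finitely generated Abelian groups, but neither for all Abelian groups nor for the infinite dihedral group. The structure theory gives the following general statement.

**Theorem 15.** *Let $G$ be an automatic group. If $G$ is Abelian, then $\mathbf{Pat}(G)$ is **Ex**-learnable. If $G$ is finitely generated or torsion-free, then $\mathbf{Pat}(G)$ is **Ex**-learnable iff the centre $Z$ of $G$ has finite index.*

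**Proof.** Fact 4 is used throughout. First let $G$ be Abelian, written additively. Its pattern languages are the cosets $a+nG$ [10, Proposition 14]. So it suffices to find a tell-tale for each $B=nG\ne\{0\}$.

The group $B$ is tame. If it is a torsion group, then $pB=B$ for almost all primes $p$. Otherwise it has an element with a nonzero coordinate in some $\mathbb Z[1/m]$, and this element lies in $pB$ for only finitely many primes $p$. In both cases there is a finite $D\subseteq B$, containing $0$ and a nonzero element, such that $D\subseteq pB$ implies $pB=B$ for all primes $p$.

If $D\subseteq a+kG\subseteq B$, then
$$a+kG=kG\cap nG=\mathrm{lcm}(k,n)G=jB$$
for some $j\ge1$. Every prime factor $p$ of $j$ satisfies $pB=B$, so $jB=B$. Thus $D$ is a tell-tale.

Next let $Z$ have finite index, so that $G'$ is finite. A torsion-free $G$ is then Abelian, and the case of finite $G$ is trivial. If $G$ is infinite and finitely generated, fix a homomorphism from $G$ onto $\mathbb Z$. For a pattern $\pi$, let $n$ be the greatest common divisor of the exponent sums of its variables. If $n=0$, then $L(\pi)$ lies in a coset of $G'$ and is finite. Otherwise $L(\pi)$ is a finite union of cosets of $Z^n$ and maps onto a coset of $n\mathbb Z$.

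In the latter case let $D\subseteq L(\pi)$ meet each of these cosets of $Z^n$ and contain two elements whose images differ by $n$. For any pattern whose language contains $D$, the corresponding greatest common divisor divides $n$. That language is therefore invariant under $Z^n$ and contains $L(\pi)$.

Finally let $G$ be finitely generated or torsion-free, with $Z$ of infinite index. By Corollary 13 and Theorem 12, $G$ has a torsion-free Abelian normal subgroup $A$ of finite rank and finite index $e$. Let $B$ be generated by all $e$-th powers in $G$. Then $A^e\subseteq B\subseteq A$ and $A/A^e$ is finite. So $B$ has finite index and equals $L(x_1^e\cdots x_k^e)$ for some $k$.

For each $t$ in a transversal of $A$, the map $b\mapsto[b,t]$ is an endomorphism of $B$. The product of the images is $[B,G]$, which is therefore a pattern language. It is nontrivial and torsion-free, hence infinite.

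Let $b_1,b_2,\dots$ list every element of $B$ infinitely often. The languages $L([b_1,x_1]\cdots[b_n,x_n])$ are finite and form an ascending chain with union $[B,G]$. So $[B,G]$ has no tell-tale. □

## 7 Iterative learning of all patterns

An iterative learner forgets the data which do not change its hypothesis, a weakness commonly exploited in separation results [13]. The group below has two finite pattern languages which differ only in such data. The main work is to ensure that all its pattern languages nevertheless have tell-tales.

Fix an odd prime $p$, and let $\mathbb F$ be the field with $p^2$ elements. Consider the Abelian groups
$$X=(\mathbb Z/p^2)^2,\quad A=\mathbb F^{(\omega)},\quad Y_1=(\mathbb Z/p^3\oplus\mathbb Z/p)^{(\omega)},\quad Y=\mathbb Z/p\oplus\mathbb Z/p^3\oplus Y_1.$$
Identify $X/pX$ with the additive group of $\mathbb F$. Identify $V=\{y\in Y_1:py=0\}$ coordinatewise with a second copy of $\mathbb F^{(\omega)}$, in such a way that $V_0=p^2Y_1$ becomes $\mathbb F_p^{(\omega)}$. The element $c=(1,p,0)\in Y$ has order $p^2$. Let $B=\langle pc\rangle$, so that $p^2Y=B\oplus V_0$.

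Let $G=X\oplus A\oplus Y$. For $u\in G$, let $a(u)$ be its $A$-component and let $\bar u\in\mathbb F$ be its $X$-component modulo $p$. Let $\det(u,v)\in\mathbb Z/p^2$ be the determinant of the $X$-components of $u$ and $v$. Define
$$[u,v]=\bar v\,a(u)-\bar u\,a(v)+\det(u,v)\,c,\qquad u\circ v=u+v+\tfrac12[u,v],$$
where the first two terms of the bracket are read in $V$.

The bracket is biadditive and alternating, has values in $Y$ and vanishes if an argument lies in $Y$. As in Baer's correspondence [3], $(G,\circ)$ is therefore a group of nilpotency class $2$. Its commutator is the bracket, and the $k$-th power of $u$ is $ku$. It has exponent $p^3$, and $A\oplus Y$ is an Abelian subgroup of finite index. The group is automatic: an automaton first reads and stores the components in $X\oplus\mathbb Z/p\oplus\mathbb Z/p^3$, and then checks $A\oplus Y_1$ coordinatewise. Cosets below refer to $+$.

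Every pattern defines a function of the form
$$f(u_1,\dots,u_k)=g+\sum_in_iu_i+\sum_i[b_i,u_i]+\sum_{i<j}m_{ij}[u_i,u_j],$$
with $g,b_i\in G$ and $n_i,m_{ij}\in\mathbb Z$. Write $L(f)$ for its range. Put $m_{ji}=-m_{ij}$, $m_{ii}=0$ and $\gamma_j(u)=b_j+\sum_im_{ij}u_i$. Then
$$f(u+h)-f(u)=\sum_in_ih_i+\sum_j[\gamma_j(u),h_j]+\sum_{i<j}m_{ij}[h_i,h_j].\tag{3}$$

The *level* $s$ of $f$ is given by $p^s=\gcd(n_1,\dots,n_k,p^3)$. Call $f$ *thin* if all $\bar b_i$ vanish and $p$ divides all $m_{ij}$, and *thick* otherwise. Let
$$S(f)=\begin{cases}G&\text{if }s=0,\\ p^sY&\text{if $s\ge1$ and $f$ is thin},\\ p^sY+V&\text{if $s\ge1$ and $f$ is thick}.\end{cases}$$
Call a tuple $u$ *smooth* if $\overline{\gamma_j(u)}\ne0$ for some $j$. Smooth tuples exist iff $f$ is thick.

**Lemma 16.** *The language $L(f)$ is a finite union of cosets of $S(f)$.*

**Proof.** If $s=0$, choose $i$ with $p\nmid n_i$ and set the other variables to $0$. The map $u_i\mapsto n_iu_i+[b_i,u_i]$ is the sum of an invertible scalar and a nilpotent endomorphism. So it is bijective and $L(f)=G$.

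Let $s\ge1$. Taking all $h_i\in Y$ in (3) shows that $L(f)$ is invariant under $p^sY$. If all $h_i$ lie in $A\oplus Y$, then the difference (3) lies in $S(f)$. As $X$ is finite, $L(f)$ meets only finitely many cosets of $S(f)$.

It remains to show that $L(f)$ is invariant under $V$ when $f$ is thick. If $u$ is smooth, varying a suitable $h_j$ over $A$ gives $f(u)+V\subseteq L(f)$. So let $u$ not be smooth. It suffices to find a smooth tuple whose value lies in $f(u)+V$.

The matrix $(m_{ij})$ is nonzero modulo $p$, since otherwise some $\bar b_j$ would be nonzero and every tuple would be smooth. Being alternating, it has rank at least $2$ modulo $p$. The integer solutions of $\sum_in_i\lambda_i=0$ form a direct summand of $\mathbb Z^k$ of rank at least $k-1$. Hence there are a solution $\lambda$ and an index $j$ such that $\mu=\sum_im_{ij}\lambda_i$ is not divisible by $p$.

Let $e_1,e_2$ be the standard basis of $X$ and put $h_i=\lambda_ie_1$. The first and third sums in (3) vanish. The second lies in $V+B$ because $u$ is not smooth. Moreover $\overline{\gamma_j(u+h)}=\mu\bar e_1$, so $u+h$ is smooth. Adding $\kappa pe_2$ to its $j$-th entry preserves smoothness and, as $p$ divides $n_j$, changes the value by $\kappa\mu pc$. A suitable integer $\kappa$ cancels the component in $B$. □

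**Proposition 17.** *Every member of $\mathbf{Pat}(G)$ has a tell-tale.*

**Proof.** Let $L=L(f)$. It suffices to find a finite $D\subseteq L$ such that
$$D\subseteq L(f')\subseteq L\quad\text{implies that $S(f')\cap S(f)$ has finite index in $S(f)$.}\tag{4}$$
Indeed, $L$ then meets only finitely many cosets of $S(f')$, and there are only seven possibilities for $S(f')$. By Lemma 16, only finitely many pattern languages lie between $D$ and $L$. Each of them other than $L$ is excluded by adding one more element of $L$ to $D$.

The following observations provide $D$.

(i) Suppose that $f$ has level $0$. A function of positive level has its range in one coset of $pX+Y$. So two elements of $L=G$ force $S(f')=G$.

(ii) Suppose that $f$ has level $1$, so that $L$ contains a coset of $pY$. A function of level at least $2$ has its range in one coset of $V+\langle c\rangle$, and this group does not contain $pY$. So two elements of $L$ force $S(f')\supseteq pY$.

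(iii) Suppose that $f$ is thick and of positive level. Let $\chi\colon G\to\mathbb Z/p$ be the projection to the first coordinate of $Y$, so that $\chi([u,v])$ is $\det(u,v)$ modulo $p$. Equation (3) at a smooth tuple, with a single $h_j$ varying over $X$, shows that $\chi$ is not constant on $L$. It is constant on the range of every thin function of positive level. So two elements of $L$ force $S(f')\supseteq V$.

Since $V$ has finite index in $p^2Y+V$, these observations give (4) unless $f$ is thin of level $2$ or $3$. At level $3$, $S(f)=\{0\}$ and there is nothing to prove.

So let $f$ be thin of level $2$. Then $S(f)=B\oplus V_0$, and $L$ is the union of some finite number $t$ of cosets of $V_0$. Every $S(f')$ contains $V_0$, unless $f'$ is thin of level $3$. For such an $f'$, with constants $g'$ and $b_i'$,
$$f'(u)\in g'+\sum_i\bar u_i\,a(b_i')+B.$$
Thus $L(f')+B=g'+E+B$ for a finite $\mathbb F$-subspace $E$ of $V$.

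If $L(f')\subseteq L$, then $g'+E\subseteq L$, so $|E:E\cap V_0|\le t$. For $\theta\in\mathbb F\setminus\mathbb F_p$, the subgroup $\theta(E\cap V_0)$ of $E$ meets $V_0$ trivially. Hence $|E\cap V_0|\le t$, and so $|L(f')|\le pt^2$. As $L$ is infinite, it has a subset $D$ with $pt^2+1$ elements, and this set satisfies (4). □

**Proposition 18.** *No iterative learner, recursive or not, learns $\mathbf{Pat}(G)$ with respect to any hypothesis space.*

**Proof.** Suppose that $\mathbf M$ is such a learner. Let $L_*=L(x^{p^2})=B\oplus V_0$, and take a text for $L_*$ in which every element occurs infinitely often. Let $\sigma$ be an initial segment after which $\mathbf M$ has converged. Then no datum from $L_*$ changes the hypothesis reached after $\sigma$.

Let $v_1,v_2,\dots$ be the unit vectors of $V$, and let $a_1,a_2,\dots$ be those of $A$. Choose $k$ such that the $V$-components of all data in $\sigma$ lie in the span of $v_1,\dots,v_{k-1}$. Let $E$ be the $\mathbb F$-span of $v_1,\dots,v_k$. Consider the patterns
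$$\pi_0=v_k\prod_{i=1}^k[a_i,x_i][x_i,y_i]^p,\qquad\pi_1=\pi_0[x_0,y_0]^p.$$
The value of $\pi_0$ is
$$v_k+\sum_{i=1}^k\bar x_iv_i+\sum_{i=1}^k\det(x_i,y_i)\,pc.$$
If all $\bar x_i$ vanish, the last sum is $0$. Otherwise it takes every value in $B$ as the $y_i$ vary. Therefore
$$L(\pi_1)=E+B,\qquad L(\pi_0)=(E+B)\setminus\{v_k+b:b\in B,\ b\ne0\}.$$

All data in $\sigma$ belong to $L(\pi_0)$, and the nonempty set $L(\pi_1)\setminus L(\pi_0)$ is contained in $L_*$. Let $\rho$ list this set, and let $T$ be a text for $L(\pi_0)$. Then $\sigma T$ is a text for $L(\pi_0)$ and $\sigma\rho T$ is a text for $L(\pi_1)$. The learner has the same hypothesis after $\sigma$ and after $\sigma\rho$, so it has the same limit on both texts. This is a contradiction. □

Fact 4 and Propositions 17 and 18 yield the separation.

**Theorem 19.** *There is an automatic group $G$ such that $\mathbf{Pat}(G)$ is **Ex**-learnable but not iteratively learnable. The group can be chosen virtually Abelian, nilpotent of class $2$ and of exponent $27$.*

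## 8 Conclusion and Future Work

| Automatic group $G$ | Structure | $\mathbf{Pat}(G)$ is **Ex**-learnable |
|---|---|---|
| Abelian | Embeds into some $U_m^k$ | Always |
| Torsion-free | Virtually Abelian | Iff $G$ is Abelian |
| Finitely generated | Virtually Abelian [18] | Iff the centre has finite index |
| Arbitrary | Embeds into some $W_m$ modulo a finite normal subgroup | Sometimes, and then not always iteratively |

**Table 1.** Structure and learnability for classes of automatic groups.

The groups $W_m$ were shown to be universal for automatic groups up to finite normal subgroups, and explanatory and iterative learning of pattern languages were separated. Table 1 collects the results.

Two problems are not settled here. Theorem 12 does not say which subgroups of $W_m$, or which of their extensions with finite kernel, are themselves automatic. Furthermore, the criterion of Theorem 15 is decidable from an automatic presentation by Fact 1, but it covers only three classes of groups. It would be interesting to know whether **Ex**-learnability of $\mathbf{Pat}(G)$ is decidable for arbitrary automatic groups.
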